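\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mv}{\mathrm{mv}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newtheorem{online_problem}{Online Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Near-Optimal Randomized Algorithms for\\ Dynamic $k$-Clustering with Moving Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textit{Dynamic $k$-Clustering with Moving Centers}, in which $k$ centers serve a changing set of clients in a metric space. In each round an online algorithm pays for the distance its centers travel and for a monotone norm of the clients' distances to the centers. It is compared with the best offline solution, which may also move. Against an oblivious adversary, the best published bounds on the competitive ratio are $O(k)$ and $\Omega(\log^2 k)$. We show that the correct exponent of $k$ is $1/3$. On every $n$-point metric of aspect ratio $D$ there is a $k^{1/3}\,\mathrm{polylog}(nD)$-competitive randomized algorithm that uses exactly $k$ centers and handles all monotone norms, including the $k$-center objective. Conversely, every randomized algorithm for monotone norms has ratio $\Omega((k/\log\log k)^{1/3})$, already on a uniform metric with at most $2k$ points.
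\end{abstract}

\section{Introduction}\label{s:intro}

In a \textit{clustering problem}, $k$ centers are placed in a metric space so that a set of clients is close to them. A placement is evaluated by a norm of the vector of distances from the clients to their nearest centers. The norms $\ell_1$, $\ell_2$ and $\ell_\infty$ give $k$-median, $k$-means and $k$-center. The largest total distance within a group of clients gives \textit{socially fair} $k$-median.

When the clients \textit{evolve over time}, the centers should follow them, and usually must do so without knowing where the clients will go. Fotakis, Piliouras and Skoulakis \cite{FPS21} formulated this as an online learning problem. For $p$-norms and at most $r$ clients per round, they obtained in polynomial time an $O(\min(k,r))$ ratio against the best \textit{fixed} centers, with relocation free of charge. If the centers are vehicles or mobile testing units, however, relocation has a price, and a fixed placement can be a weak benchmark. This leads to the following problem \cite{KW18,FKK19,CHM26}.

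\begin{online_problem}[Dynamic $k$-Clustering with Moving Centers]
A finite metric space $(V,d)$ and a multiset $F_0$ of $k$ centers are given. In each round $t$:
\begin{enumerate}
\item The adversary reveals clients $R_t\subseteq V$ and a norm $\|\cdot\|_t$ on $\R^{R_t}$. The norm is monotone: $0\le x\le x'$ implies $\|x\|_t\le\|x'\|_t$.
\item The algorithm selects a multiset $F_t$ of $k$ centers.
\item The algorithm pays the moving cost $W(F_{t-1},F_t)$, the length of a cheapest matching between the two multisets, and the connection cost
\[C_t(F_t)=\big\|(d(j,F_t))_{j\in R_t}\big\|_t .\]
\end{enumerate}
\end{online_problem}

An algorithm is $\alpha$-competitive if, up to an additive constant, it pays at most $\alpha$ times the cost of the best sequence of placements.

\begin{example}\label{ex:uniform}
On a uniform metric with $k+q$ points, a placement leaves $q$ points uncovered, which we call holes. Under the $1$-norm, the expected connection cost depends only on the probability that each single point is a hole, so it suffices to imitate the marginals of a good solution. Under the $\infty$-norm, a round costs the same whether one client or $q$ clients sit on holes. A solution whose holes are requested together can then be $q$ times cheaper than another with the same marginals. The algorithm has to learn which holes belong together, and it pays whenever it changes its mind.
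\end{example}

\textbf{Randomized Algorithms for Dynamic $k$-Clustering.}
The problem contains the $k$-server problem, so deterministic algorithms have ratio at least $k$ \cite{MMS90}. Coester, Huang and Mitzenmacher \cite{CHM26} gave an $O(k)$-competitive randomized algorithm, which is optimal against an adversary that sees the algorithm's moves. Against an \textit{oblivious} adversary, randomization reduces the $k$-server ratio to a polylogarithm \cite{BBMN15,BCLLM18,Ope26}. This gain carries over to weighted $1$-norms, but the reduction does not apply to other norms \cite{CHM26}.

\begin{question}\label{q:main}
How much does randomization help in Dynamic $k$-Clustering with Moving Centers? Is the competitive ratio linear in $k$, polylogarithmic, or in between?
\end{question}

\textbf{Our Contribution and Techniques.}
We answer Question~\ref{q:main}. The ratio is $k^{1/3}$, up to factors polylogarithmic in the size and the aspect ratio of the metric. To our knowledge, the upper bound is the first with sublinear dependence on $k$, even for $k$-center. The lower bound separates the problem from $k$-server by a polynomial factor. Neither bound uses a complexity assumption, and, as usual in competitive analysis, running time is not restricted.

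By the minimax theorem, we may assume that the input comes from a known distribution. The offline optimum is then a hidden random trajectory, and a sample from its posterior has the same expected connection cost as the optimum. The difficulty is that one bit of new information can force this sample to move all of its centers. We proceed in two steps.

In the first step (Sections~\ref{s:frac} and~\ref{s:extra}), we maintain $k+q$ centers. They move little more than the optimum, and their connection cost is larger by a factor of about $k/q$. In the second step (Section~\ref{s:main}), we decide which $q$ centers to give up. We split this decision into about $\sqrt q$ groups of $\sqrt q$ choices, and each group follows its own posterior sample. The connection cost grows with the number of groups and the moving cost with their size. The total loss is $k/q+\sqrt q$, which is smallest at $q=k^{2/3}$.

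The main obstacle is that independent samples do not fit together. Two groups may give up the same center, or both centers of an isolated pair. A repair may need a center from far away, and arbitrarily short moves can create and remove such conflicts. We avoid repairs altogether. Each region of the metric receives a budget equal to a \textit{quantile} of the number of optimal centers in it, and the samples are used only to certify reductions below these quantiles. If the quantile level increases slightly with the size of the region, the reduced budgets are consistent with high probability and add up to exactly $k$.

\begin{remark}
Two ingredients may be useful elsewhere. Lemma~\ref{l:round} rounds a moving fractional solution so that all balls of mass one have a center nearby simultaneously. Lemma~\ref{l:track} follows the posterior of any $g$ hidden coordinates and moves only about $g$ times as much as they do.
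\end{remark}

\textbf{Related Work.}
One line of work measures \textit{regret} against fixed centers. Besides \cite{FPS21}, it includes $k$-median with moving costs for the learner \cite{CSC23} and learning-augmented $k$-median \cite{HGKP26}. We follow \cite{FPS21} in first solving a fractional problem through subgradients and then rounding.

A second line uses a \textit{moving benchmark}. It includes page migration \cite{BCI01}, facility reallocation on the line with one or two centers \cite{KW18,FKK19}, and multiserver convex chasing \cite{BRS21}. The closest work is \cite{CHM26}, whose model we use and whose linearization of the norm we adapt in Lemma~\ref{l:frac}. For $k$-server, the deterministic ratio is $k$ \cite{MMS90,CKZ26}. The randomized ratio is $\Omega(\log^2k)$ on some metrics \cite{BCR23}, and a matching upper bound has been announced \cite{Ope26}. We need only the earlier bound of \cite{BCLLM18}.

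Several of our tools have precedents. The first step uses the filtering of Lin and Vitter \cite{LV92}. Our rounding is a moving counterpart of the bundling and pairing of Charikar and Li \cite{CL12}, and the need to protect heavy balls from a random partition also appears in \cite{Lee18}. The smoothing in Lemma~\ref{l:track} comes from algorithms for tracking experts \cite{HW98,BB00}, and our oversampling is related to random sampling in matroids \cite{Kar98}. The lower bound uses a large random set family in the spirit of Balcan and Harvey \cite{BH11}.

\section{Preliminaries and Our Results}\label{s:prelim}

Let $n=|V|$ and $2\le k<n$. Scaling $d$ scales all costs, so we assume that the smallest positive distance is $1$ and the diameter is $D$. Put $L=\log_2(4nD)$. The notation $\tO(\cdot)$ hides a factor $L^{O(1)}$. We write $B(j,r)$ for the closed ball, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. We regard $\|\cdot\|_t$ as a function on $\R_{\ge0}^V$ that ignores the coordinates outside $R_t$.

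A \textit{configuration} of mass $m$ is a vector $y\in\R_{\ge0}^V$ with $y(V)=m$, where $y(S)=\sum_{p\in S}y(p)$. Integral configurations are multisets of centers. A point $p$ is \textit{full} if $y(p)\ge1$. We extend $W$ to the earthmover distance and put
\[d(j,y)=\int_0^\infty\big(1-y(B(j,r))\big)_+\,dr .\]
This function is convex in $y$. For integral $y$ it is the distance to the nearest center, so it extends $C_t$ to all configurations.

\begin{definition}
A randomized online algorithm is $\alpha$-competitive if its expected cost on every fixed input $\sigma$ is at most $\alpha\cdot\OPT(\sigma)+\beta$. Here $\OPT(\sigma)$ is the optimal offline cost and $\beta$ does not depend on $\sigma$.
\end{definition}

Our first result is the lower bound, which is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{t:lower}
For all large $k$ there is a uniform metric with at most $2k$ points on which every randomized online algorithm has competitive ratio $\Omega\big((k/\log\log k)^{1/3}\big)$. This holds even if every norm has the socially fair form $\max_{U\in\mathcal U_t}\sum_{j\in U}|x_j|$ for some set family $\mathcal U_t$.
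\end{theorem}

Our main result matches it up to logarithmic factors.

\begin{theorem}\label{t:main}
On every finite metric space there is a $k^{1/3}\log^{O(1)}(nD)$-competitive randomized online algorithm for Dynamic $k$-Clustering with Moving Centers.
\end{theorem}

\begin{remark}
In \cite{FPS21} the centers are placed before the clients appear. Theorem~\ref{t:main} also holds for this order of play if $\|\mathbf 1\|_t\le1$ for all $t$. Indeed $C_t(F_{t-1})\le C_t(F_t)+W(F_{t-1},F_t)$, so a delay of one round at most doubles the cost.
\end{remark}

We use two known theorems.

\begin{theorem}[\cite{BCLLM18}]\label{t:server}
For every $m\ge2$, the $m$-server problem on an $n$-point metric has an $O(\log^2m\log n)$-competitive randomized algorithm against oblivious adversaries.
\end{theorem}

\begin{theorem}[see {\cite[Lemma 3.1]{MN07}}]\label{t:partition}
For every $\rho>0$ there is a random partition of $V$ into parts of diameter less than $\rho$ that splits each ball $B(j,r)$ with probability $O(r\log n/\rho)$.
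\end{theorem}

The next lemma is the usual minimax principle.

\begin{lemma}\label{l:minimax}
Suppose that for every finitely supported distribution on inputs, some online algorithm has expected cost at most $\alpha\,\E[\OPT(\sigma)]+\beta$, with $\alpha$ and $\beta$ independent of the distribution. Then there is an $\alpha$-competitive randomized algorithm.
\end{lemma}
\begin{proof}
A randomized algorithm assigns to each finite input a distribution on sequences of placements, consistently under taking prefixes. Algorithms therefore form a closed subset of a product of simplices, which is compact. For each input $\sigma$, the algorithms of cost at most $\alpha\OPT(\sigma)+\beta$ on $\sigma$ form a closed set. By the minimax theorem for finite games, any finitely many of these sets intersect. Hence all of them do.
\end{proof}

For the upper bound, we fix such a distribution and pad its inputs with empty rounds to a common length $T$. Let $Z_1,\dots,Z_T$ be an optimal offline solution and let $\OPT$ be its expected cost. We write $A\lesssim B$ if $A\le L^{O(1)}B+\beta$, where $\beta$ depends only on the metric and on $k$.

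Let $\F_t$ be generated by the first $t$ rounds of the input and of the online processes constructed so far. We write $\E_t$ and $\PP_t$ for conditioning on $\F_t$. A process is \textit{online} if its value in round $t$ is computed from $\F_t$ and from independent coins. A \textit{hidden} process, such as $Z$, may also depend on the future. A \textit{trajectory} $Y$ is a random sequence of configurations of fixed mass, and
\[\mv(Y)=\E\sum_{t\ge2}W(Y_{t-1},Y_t).\]
Markov's inequality gives, for every $\epsilon>0$,
\begin{equation}\label{e:markov}
r\ge \E_t\,d(j,Y_t)/\epsilon\quad\Longrightarrow\quad \E_t\big(1-Y_t(B(j,r))\big)_+\le\epsilon .
\end{equation}

Most of our amortized bounds use a potential $\Phi(s,\xi)$ that depends on an online state $s$ and a hidden value $\xi$. The \textit{gain} in round $t$ is $\E_t[\Phi(s_{t-1},\xi_t)-\Phi(s_t,\xi_t)]$. Removing the conditioning and telescoping gives
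\begin{equation}\label{e:gain}
\E[\text{total gain}]\le\E\sum_{t\ge2}\big(\Phi(s_{t-1},\xi_t)-\Phi(s_{t-1},\xi_{t-1})\big)+2\sup|\Phi| .
\end{equation}
Thus only changes of the hidden value have to be paid for. New information about it costs nothing.

\section{Fractional Solutions and Their Rounding}\label{s:frac}

This section collects three lemmas on fractional trajectories. Their proofs are in Appendix~\ref{app:frac}. The first says that the fractional problem is no harder than $k$-server.

\begin{lemma}\label{l:frac}
There is an online trajectory $y$ of mass $k$ with $\mv(y)+\E\sum_tC_t(y_t)\lesssim\OPT$.
\end{lemma}

A ball that holds exactly one unit of mass is fragile, since any loss may leave its clients without a nearby center. The second lemma gathers such a unit at a single point, unless a second unit is nearby. The point is known online even if the trajectory is hidden.

\begin{lemma}[Gathering Lemma]\label{l:gather}
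Let $0<\theta\le1/80$ with $1/\theta=O(L)$, and let $Y$ be a hidden trajectory of mass $m\in[2,2k]$. There is a trajectory $Y'$ of mass $m$ with $\mv(Y')\lesssim\mv(Y)$ such that, for all $t$, $j$ and $r\ge\E_t\,d(j,Y_t)/\theta^2$, one of the following holds.
\begin{enumerate}
\item[(a)] There is a point $p\in B(j,r)$, determined by $\F_t$, $j$ and $r$, such that $Y'_t(p)\ge\min\{1,Y_t(B(j,r))\}$ with $\PP_t$-probability one.
\item[(b)] $\E_t\big(2-Y'_t(B(j,10^7r))\big)_+\le20\theta$.
\end{enumerate}
If $Y$ is online, so is $Y'$. If $Y$ is integral, so is $Y'$. If $Y$ is integral and $Y_t\le G_t$ for an online integral $G_t$ of mass $m+q$, then $Y'_t\le G'_t$ for an online $G'_t$ of mass at most $m+q/\theta$.
\end{lemma}

The third lemma rounds a trajectory without using additional centers.

\begin{lemma}[Rounding Lemma]\label{l:round}
For every online trajectory $y$ of integer mass $m\in[2,2k]$, there is an online integral trajectory $F$ of mass $m$ such that:
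\begin{itemize}
\item $\mv(F)\lesssim\mv(y)$;
\item for all $t$, $j$ and $r$, if $y_t(B(j,r))\ge1$, then $d(j,F_t)=O(r)$ with probability one.
\end{itemize}
\end{lemma}

\section{An $\tO(k/q)$-Competitive Algorithm with $q$ Extra Centers}\label{s:extra}

Let $1\le q\le k$ be an integer. With $q$ extra centers, we lose a factor $k/q$ in the connection cost only.

\begin{lemma}\label{l:base}
There is an online integral trajectory $G$ of mass $k+q$ with $\mv(G)\lesssim\OPT$ and $\E\sum_tC_t(G_t)\lesssim(k/q)\,\OPT$.
\end{lemma}
\begin{proof}
Take $y$ from Lemma~\ref{l:frac} and apply Lemma~\ref{l:round} to $\frac{k+q}{k}y$. By \eqref{e:markov}, the ball around $j$ of radius $\frac{k+q}{q}d(j,y_t)$ has $y_t$-mass at least $\frac{k}{k+q}$. Hence $d(j,G_t)=O(k/q)\,d(j,y_t)$ for every $j$.
\end{proof}

The optimum can be moved onto these centers, which leaves only $q$ centers in doubt.

\begin{lemma}\label{l:project}
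There is a hidden integral trajectory $X$ of mass $k$ with $X_t\le G_t$, $\mv(X)\lesssim\OPT$, and $d(j,X_t)\le4d(j,Z_t)+3d(j,G_t)$ for all $t$ and $j$.
\end{lemma}
\begin{proof}
Obtain $X_t^-\le G_t$ by carrying $X_{t-1}$ along a cheapest matching from $G_{t-1}$ to $G_t$, with $X_1^-$ arbitrary. Let $X_t$ minimize $2W(X,Z_t)+W(X,X_t^-)$ over integral $X\le G_t$ of mass $k$. Then
\[W(X_t,X_t^-)\le2\big(W(X_t^-,Z_t)-W(X_t,Z_t)\big).\]
Also $W(X_t^-,Z_t)\le W(X_{t-1},Z_{t-1})+W(G_{t-1},G_t)+W(Z_{t-1},Z_t)$. Summing over $t$ gives $\mv(X)\lesssim\mv(G)+\mv(Z)$.

Let $z$ and $c$ be the centers of $Z_t$ and $G_t$ nearest to $j$, and let $x$ be the partner of $z$ in a cheapest matching with $X_t$. If $X_t(c)\ge1$, we are done. Otherwise, replacing $x$ by $c$ does not improve the objective, so $2d(x,z)\le2d(c,z)+d(c,x)$. Hence $d(x,z)\le3d(c,z)$, and the triangle inequality finishes the proof.
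\end{proof}

\section{An $\tO(k^{1/3})$-Competitive Randomized Online Algorithm}\label{s:main}

We now remove the extra centers. Throughout this section, $\F_t$ is generated by the input and by $G$ up to round $t$. The omitted proofs are in Appendix~\ref{app:main}. We set
\[H=\lfloor\log_2D\rfloor+1,\qquad \eta=\frac1{100H},\qquad\theta=\frac\eta{40},\qquad \pi_\ell=\frac14+12\eta\ell\quad(0\le\ell\le H).\]
Let $X'$ be the result of applying Lemma~\ref{l:gather} to $X$. Then $\mv(X')\lesssim\OPT$, and $X'_t\le G'_t$ for an online $G'_t$ of mass at most $k+q/\theta$.

\medskip
\textbf{Trees.}
A \textit{tree} is a sequence of nested partitions of $V$ with levels $0,\dots,H$. The parts of level $\ell$ have diameter less than $2^\ell$, and level $H$ is $\{V\}$. A part together with its level $\ell(v)$ is a \textit{node} $v$. The leaves are the points of $V$. For a process $x$ indexed by the nodes, put
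\[\var(x)=\E\sum_{t\ge2}\sum_v2^{\ell(v)}|x_t(v)-x_{t-1}(v)| .\]

\begin{lemma}\label{l:trees}
There is a list of $O(L)$ trees such that $\var(X')\lesssim\OPT$ in each of them, and every ball $B(j,r)$ lies inside a node of diameter $O(r\log n)$ in at least $3/4$ of them.
\end{lemma}

The following construction is carried out separately for each tree. We omit the index $t$ when a statement concerns a single round.

\medskip
\textbf{Quantiles.}
Approximate quantiles of the number of centers in each node can be maintained cheaply.

\begin{lemma}\label{l:quantile}
There are online integers $Q(v)\in[0,k]$ and $s(v)\in\{0,1,2\}$ with $s(v)\le Q(v)$ and $\var(Q)+\var(s)\lesssim\OPT$ such that, for every node $v$ of level $\ell$,
\[\PP_t[X'(v)\le Q(v)]\ge\pi_\ell,\qquad \PP_t[X'(v)<Q(v)]\le\pi_\ell+\eta,\qquad \PP_t[X'(v)<s(v)]\le2\eta .\]
Moreover, if $i\in\{1,2\}$ and $\PP_t[X'(v)<i]<\eta$, then $s(v)\ge i$.
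\end{lemma}

At the root we have $Q=k$. We would like to place $Q(v)$ centers in each node $v$, but its children $c$ may ask for more in total. We therefore define the online \textit{excess} of an internal node and the hidden \textit{shortfall} of any node:
\[b(v)=\sum_{c}Q(c)-Q(v),\qquad e(v)=\big(Q(v)-X'(v)\big)_+ .\]

\textbf{Labels.}
Each unit of positive excess receives a \textit{label}, which points down the tree to a place where $X'$ falls short of the quantiles. For each level $\ell\ge1$ there is a \textit{pool} of $\lceil4q/\theta\rceil$ labels. The \textit{state} of a label of pool $\ell$ is a downward path that starts at level $\ell-1$, or the empty path. The label is \textit{alive} if its path is nonempty. Write $x\sim_\ell x'$ if two paths contain the same nodes of level at least $\ell$. For vectors of states, put
\begin{equation}\label{e:h}
h(x,x')=\sum_i\sum_{\ell<H}2^\ell\,\mathbf 1[x_i\not\sim_\ell x'_i].
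\end{equation}

\begin{lemma}\label{l:labels}
One can let each internal node $v$ own $b(v)_+$ labels of pool $\ell(v)$, by an online rule that changes ownership only when $Q$ changes. One can also choose hidden states $\xi_t$ for all labels such that:
\begin{enumerate}
\item An alive label has an owner, and its path starts at a child of the owner. If $X'(v)\le Q(v)$, then all labels owned by $v$ are alive.
\item At most $e(v)$ paths contain a node $v$, and at most $b(v)_-$ paths end at an internal node $v$.
\item $\E\sum_th(\xi_{t-1},\xi_t)\lesssim\OPT$.
\end{enumerate}
\end{lemma}

\textbf{Samplers.}
The algorithm cannot see the states of the labels. It follows samples of them instead.

\begin{lemma}[Tracking Lemma]\label{l:track}
Let $\Sigma$ be a finite set with successively coarser equivalence relations $\sim_0,\dots,\sim_H$, where $H\ge1$, $\sim_0$ is equality and $\sim_H$ has one class. Define $h$ on $\Sigma^g$ by \eqref{e:h}. For every hidden process $\xi_t\in\Sigma^g$ and every $\eta\in(0,1]$, there is an online sampler $\hat\xi_t\in\Sigma^g$ with the following properties.
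\begin{itemize}
\item Given $\F_T$, the law $\nu_t$ of $\hat\xi_t$ is determined by $\F_t$, and $\nu_t(x)\le(1+\eta)\,\PP_t[\xi_t=x]$ for all $x$.
\item Up to an additive term that depends only on $g$, $H$, $|\Sigma|$ and $\eta$,
\[\E\sum_th(\hat\xi_{t-1},\hat\xi_t)\le O\Big(\frac{gH}{\eta}\log\frac{2^Hg|\Sigma|}{\eta}\Big)\cdot\E\sum_th(\xi_{t-1},\xi_t).\]
\end{itemize}
\end{lemma}

We split each pool into $\tO(\sqrt q)$ fixed groups of at most $g=\lceil\sqrt q\rceil$ labels. For each group we run $K=\Theta(L/\eta^2)$ samplers with independent coins. Over all trees there are $\tO(\sqrt q)$ samplers. By Lemmas~\ref{l:labels} and~\ref{l:track}, their total expected movement in the distance $h$ is $\lesssim g\cdot\OPT$.

A sampled path from pool $\ell$ has \textit{weight} $1/((\pi_\ell-2\eta)K)$. Let $w(v)$ be the total weight of the sampled paths that contain $v$. The \textit{budget} of $v$ is
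\[m(v)=Q(v)-w(v).\]
All weights are at most $1$, so
\begin{equation}\label{e:varm}
\var(m)\lesssim g\cdot\OPT .
\end{equation}

\begin{definition}
A round is good if the following conditions hold in every tree.
\begin{enumerate}
\item[(G1)] Every owned label of pool $\ell$ is alive in at least $(\pi_\ell-2\eta)K$ of its $K$ samples.
\item[(G2)] At most $(\pi_\ell+3\eta)\,b(v)_-\,K$ sampled paths end at each internal node $v$ of level $\ell$.
\item[(G3)] At most $\big((\pi_\ell+3\eta)(Q(v)-s(v))+7\eta\big)K$ sampled paths contain each node $v$ of level $\ell$.
\end{enumerate}
Otherwise the round is bad.
\end{definition}

\begin{lemma}\label{l:good}
Each round is bad with probability at most $\delta=(nD)^{-3}$. This holds even after conditioning on $\F_T$ and on the whole run of any one sampler.
\end{lemma}

In a good round, the independent samples yield consistent budgets.

\begin{lemma}\label{l:budget}
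In a good round, the root has budget $k$, and $\sum_cm(c)\le m(v)$ for every internal node $v$. Moreover, $m(v)\ge\max\{0,s(v)-\frac12\}$ for every node, and $m(v)\ge s(v)$ if $Q(v)>s(v)$.
\end{lemma}
\begin{proof}
No path contains the root, so its budget is $k$. Every sample has positive posterior probability, so its paths start as prescribed by Lemma~\ref{l:labels} and avoid the nodes with $Q(v)=0$.

A path through a node $v$ of level $\ell$ comes from a pool above $\ell$, so it weighs at most $1/((\pi_\ell+10\eta)K)$. By (G2), the paths that end at an internal node $v$ weigh at most $b(v)_-$ in total. By (G1), the paths that start at its children weigh at least $b(v)_+$. Hence $\sum_cw(c)\ge w(v)+b(v)$, which is the inequality $\sum_cm(c)\le m(v)$.

Put $u=Q(v)-s(v)$. By (G3),
\[w(v)\le\frac{(\pi_\ell+3\eta)u+7\eta}{\pi_\ell+10\eta}.\]
This is at most $u$ if $u\ge1$, and at most $28\eta<\frac12$ if $u=0$. Finally, $w(v)=0$ if $Q(v)=0$.
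\end{proof}

Fix a point $o(v)$ in each node. The budgets of a tree define the configuration that places mass $m(v)-\sum_cm(c)$ at $o(v)$, for every $v$. In a good round, this configuration has mass $k$ and gives each node $v$ mass at least $m(v)$.

For the bad rounds we keep a \textit{reserve} $\hat Z$. It is the sampler of Lemma~\ref{l:track} for $\xi=Z$, with $g=H=\eta=1$ and with $\Sigma$ the set of all integral configurations of mass $k$. Since $|\Sigma|\le n^k$, and each change of configuration costs between $1$ and $kD$,
\begin{equation}\label{e:reserve}
\mv(\hat Z)\lesssim k^2D\cdot\OPT,\qquad\E\sum_tC_t(\hat Z_t)\le2\OPT .
\end{equation}

\begin{algorithm}[H]
\caption{An $\tO(k^{1/3})$-competitive algorithm for a known input distribution}\label{alg:main}
\begin{algorithmic}[1]
\State Set $q=\lceil k^{2/3}\rceil$ and $y_0=F_0$.
\For{rounds $t=1,\dots,T$}
\State Update $G$, the quantiles, the samplers and the reserve.
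\If{the round is good}
\State Let $y_t$ be the average, over the trees, of the configurations given by the budgets.
\Else
\State Let $y_t=y_{t-1}$.
\EndIf
\State Pass $y_t$ to the rounding of Lemma~\ref{l:round}, which returns $\tilde F_t$.
\State Play $F_t=\tilde F_t$ if the round is good, and $F_t=\hat Z_t$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We show that Algorithm~\ref{alg:main} has expected cost $\lesssim(k/q+\sqrt q)\,\OPT$. Lemma~\ref{l:minimax} then gives the theorem.

\textit{Moving cost.} Changing $m(v)$ transfers mass between $o(v)$ and the point of the parent of $v$, which are less than $2^{\ell(v)+1}$ apart. By \eqref{e:varm} and Lemma~\ref{l:round}, $\mv(\tilde F)\lesssim\mv(y)\lesssim g\cdot\OPT$. This pays for the moves between two consecutive good rounds.

Given $\F_T$, the reserve is independent of the other samplers. The moves between two consecutive bad rounds therefore cost at most $\delta\,\mv(\hat Z)\lesssim\OPT$.

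A switch between a good and a bad round costs at most $kD$. It can happen only if $Q$, $s$ or some sample changes, and the expected number of such changes is $\lesssim g\cdot\OPT$. Given any one of these changes, Lemma~\ref{l:good} shows that one of the two rounds is bad with probability at most $2\delta$. The switches thus cost $\lesssim kD\delta g\cdot\OPT\le\OPT$.

\textit{Connection cost.} The bad rounds are covered by \eqref{e:reserve}. Fix a round $t$. For the analysis, extend the output of each sampler $i$ to a triple $(Z^i,X^i,X'^i)$. We draw it from the law of $(Z_t,X_t,X'_t)$, given $\F_t$ and given that the group of $i$ is in the sampled state. By Lemma~\ref{l:track},
\begin{equation}\label{e:samplecost}
\E\,C_t(Z^i)\le2\,\E\,C_t(Z_t).
\end{equation}
Suppose that the round is good. For a point $j$, put
\[r=\max\Big\{\E_t\,d(j,X_t)/\theta^2,\ \max_id(j,X^i)\Big\}.\]
We claim that $y_t$ has mass at least $1$ within distance $O(r\log n)$ of $j$. We consider the two cases of Lemma~\ref{l:gather}.

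In case (a), there is a point $p\in B(j,r)$ with $X'^i(p)\ge1$ for all $i$. By \eqref{e:markov}, $\PP_t[X'_t(p)=0]\le\theta^2<\eta$, so $s(p)\ge1$ in every tree. If $Q(p)\ge2$, then Lemma~\ref{l:budget} gives $m(p)\ge1$. If $Q(p)=1$, then the shortfall at $p$ is zero in every extended sample. No sampled path contains $p$, and $m(p)=1$. Hence $y_t(p)\ge1$.

In case (b), $\PP_t[X'_t(B(j,10^7r))<2]\le20\theta<\eta$. In at least $3/4$ of the trees, this ball lies in a node $v$ of diameter $O(r\log n)$. That node has $s(v)=2$ and hence $m(v)\ge3/2$. Since $\frac34\cdot\frac32>1$, the claim follows.

By the claim and Lemmas~\ref{l:round} and~\ref{l:project}, every $j$ satisfies
\[d(j,F_t)\le\tO\Big(d(j,G_t)+\E_t\,d(j,Z_t)+\sum_id(j,Z^i)\Big).\]
The term $d(j,G_t)$ appears only once because $r$ is defined by a maximum. Now apply the norm, which is monotone, subadditive, convex and determined by $\F_t$. There are $\tO(\sqrt q)$ samplers, so \eqref{e:samplecost} and Lemma~\ref{l:base} bound the expected connection cost of the good rounds by $\lesssim(k/q+\sqrt q)\,\OPT$.
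\end{proof}

\section{Conclusion}

For monotone norms, the randomized competitive ratio of Dynamic $k$-Clustering with Moving Centers is $k^{1/3}$ up to factors polylogarithmic in $n$ and $D$. Our results leave three questions. The lower bound uses norms with exponentially many groups, so it does not determine the exponent for a fixed $p$-norm. The upper bound depends on $\log(nD)$, and we do not know whether this dependence can be removed. Finally, our algorithm uses the minimax theorem and exact posteriors, and we make no claim that it is efficient.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}

For a small absolute constant $c>0$, put
\[A=\lceil8\log_2(2k)\rceil,\quad \tau=\big\lfloor c\,(k/\log A)^{1/3}\big\rfloor,\quad N=A^\tau,\quad\lambda=4\lceil\log_2N\rceil,\quad q=\tau\lambda .\]
Then $24\tau^2\lambda\le k$. Let $V$ be the uniform metric on $n=k+q\le2k$ points.

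\textit{A set family.} We claim that there are sets $S_i\subseteq V$ of size at least $q$, indexed by the strings $i\in[A]^\tau$, such that every $q$-set $S$ and every index set $I$ satisfy
\begin{equation}\label{e:family}
\sum_{i\in I}|S_i\cap S|\le\frac{\lambda|I|}2+2q\log_2n .
\end{equation}
Put each point in each $S_i$ independently with probability $2q/n$. Some set has fewer than $q$ points with probability at most $Ne^{-q/4}<1/2$. The left side of \eqref{e:family} is binomial with mean $2|I|q^2/n\le\lambda|I|/12$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ if $x$ is at least six times its mean. So \eqref{e:family} fails for some $S$ and $I$ with probability at most
\[n^q\sum_{a\ge1}N^a2^{-\lambda a/2}n^{-2q}\le n^{-q}.\]
This proves the claim.

Call $i$ \textit{heavy} for $S$ if $|S_i\cap S|>\lambda$. Applying \eqref{e:family} to the heavy indices gives
\begin{equation}\label{e:heavy}
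\sum_{i\text{ heavy}}|S_i\cap S|\le4q\log_2n\le Aq/2 .
\end{equation}

\textit{The input.} The input consists of independent phases of $\tau$ rounds. Each phase draws a uniform string $i^*\in[A]^\tau$. In round $t$ of the phase, an index \textit{survives} if it agrees with $i^*$ in its first $t$ symbols. All points are clients, and
\[\mathcal U_t=\{U\subseteq V:\ |U\cap S_i|\le\lambda\text{ for every surviving }i\}.\]
This family contains all singletons, so it defines a monotone norm.

The offline solution places its $q$ holes inside $S_{i^*}$. It pays at most $q+\tau\lambda=2q$ per phase.

Before round $t$, the online algorithm has a set $S$ of $q$ holes, which is independent of the $t$-th symbol of $i^*$. Let $U$ be what remains of $S$ after removing all $S_i$ for which $i$ is heavy and survives round $t$. Then $U\in\mathcal U_t$. Given the past, each index survives with probability at most $1/A$, so \eqref{e:heavy} gives $\E|U|\ge q/2$. For each point of $U$, the algorithm pays $1$ to bring a center there or pays $1$ in connection cost. Its expected cost per phase is therefore at least $\tau q/2$. Letting the number of phases grow shows that its competitive ratio is at least $\tau/4$. \qed

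\section{Omitted Proofs of Section~\ref{s:frac}}\label{app:frac}

\subsection{Proof of Lemma~\ref{l:frac}}

Fix the input. We run the $k$-server algorithm of Theorem~\ref{t:server} on random requests. Expectations in this proof are over these requests and the algorithm's coins.

Divide round $t$ into $M_t\ge\max\{1,\|\mathbf 1\|_t\}$ steps. At the start of a step, let $S$ be the server configuration and let $x_j=\E\,d(j,S)$. Choose $\lambda\ge0$ such that $\langle\lambda,x\rangle=\|x\|_t$ and $\langle\lambda,x'\rangle\le\|x'\|_t$ for all $x'\ge0$. The entrywise absolute value of a subgradient of the seminorm $x'\mapsto\|\,|x'|\,\|_t$ at $x$ has these properties. Request the point $j$ with probability $\lambda_j/M_t$, and request nothing with the remaining probability.

The vector $\lambda$ depends only on the input, so the requests are oblivious. Let $P$ be the expected total movement of the servers. An offline server algorithm can follow $Z$ and serve each request by a round trip, at expected cost at most $2\OPT$. Hence $P\lesssim\OPT$.

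The servers move at least $\|x\|_t/M_t$ in expectation in each step. Let $y_t=\E S$ at the start of the step of round $t$ with the smallest $\|x\|_t$. By convexity, both $\sum_tC_t(y_t)$ and $\sum_tW(y_{t-1},y_t)$ are at most $P$. \qed

\subsection{Proof of Lemma~\ref{l:gather}}

We represent $Y$ by \textit{particles}. These are step functions $z_t:[0,m)\to V$ that map Lebesgue measure to $Y_t$ and satisfy $\int d(z_{t-1},z_t)=W(Y_{t-1},Y_t)$. They are constructed round by round, and are constant on unit intervals if $Y$ is integral. Let $\mathrm{cr}_t(u,r)$ be the measure of the particles that enter or leave $B(u,r)$ in round $t$. A move of a particle has two endpoints, so for pairwise disjoint balls $B(u,r_u)$,
\begin{equation}\label{e:cross}
\sum_u\int_0^{r_u}\mathrm{cr}_t(u,r)\,dr\le2W(Y_{t-1},Y_t).
\end{equation}

Let $\rho_i=100^i$. For $a\in\{1,2\}$, define
\[f^a_i(x)=\frac1{\rho_i}\int_{\rho_i}^{2\rho_i}\big(a-Y_t(B(x,r))\big)_+dr,\qquad\bar f^a_i(x)=\E_tf^a_i(x).\]
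These quantities are nonincreasing in $i$. If $B(x,2\rho_i)$ and $B(x',2\rho_{i'})$ are disjoint subsets of $B(u,\rho_l)$, then
\begin{equation}\label{e:two}
f^2_l(u)\le f^1_i(x)+f^1_{i'}(x').
\end{equation}

\textit{Sites.} For each scale $-3\le i\le\lceil\log_{100}D\rceil$ we maintain a set of \textit{sites} of radius $\rho_i$, initially empty. Informally, a site is a place with one unit of mass and no second unit nearby. In each round:
\begin{enumerate}
\item Delete each site $u$ with $\bar f^1_i(u)>\theta$ or $\bar f^2_{i+1}(u)<10\theta$.
\item As long as possible, insert a point $x$ that satisfies $\bar f^1_i(x)\le\theta^2$ and $\bar f^2_{i+2}(x)\ge20\theta$, and has no site of scale $i$ within distance $4\rho_i$.
\end{enumerate}
By \eqref{e:two}, an inserted point is more than $\rho_{i+2}-2\rho_i>4\rho_{i+1}$ away from all other sites of its scale. Again by \eqref{e:two}, if $u$ is a site of scale $i'$ after the update, then
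\begin{equation}\label{e:gap}
i\le i'\ \text{ and }\ \bar f^1_i(x)\le\theta\quad\Longrightarrow\quad d(x,u)\le4\rho_{i'}\ \text{ or }\ d(x,u)>98\rho_{i'} .
\end{equation}

Give each site $u$ of scale $i$ the potential $\rho_i\big(f^1_i(u)/\theta-f^2_{i+1}(u)/2+5\theta\big)$. An insertion gains at least $4\theta\rho_i$. A deletion has nonnegative gain, because $f^2\le2$. Within a scale the balls $B(u,2\rho_{i+1})$ are disjoint. By \eqref{e:gain} and \eqref{e:cross}, the expected total radius of all insertions is therefore $\lesssim\mv(Y)$.

Call a site \textit{active} if no site of a larger scale $i'$ lies within $4\rho_{i'}$ of it. By \eqref{e:gap} and the separation within a scale, the balls $B(u,10\rho)$ around the active sites $u$ of radius $\rho$ are disjoint. A site becomes active only when it is inserted or when such a larger site is deleted. By \eqref{e:two}, a site of scale $i'$ has at most one site of each smaller scale within $4\rho_{i'}$. So the expected total radius of all activations is also $\lesssim\mv(Y)$.

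\textit{Gathering points.} Let $u$ be an active site of radius $\rho$. For $x\in B(u,4\rho)$, put
\[\phi(x)=\int_0^{4\rho}\big(1-Y_t(B(x,r))\big)_+dr,\qquad\bar\phi(x)=\E_t\phi(x).\]
For $x,x'\in B(u,4\rho)$ and $r<d(x,x')/2$, the balls $B(x,r)$ and $B(x',r)$ are disjoint subsets of $B(u,100\rho)$. Since $u$ is a site, the two integrands then have expected sum at least $10\theta$. Thus
\begin{equation}\label{e:pointer}
\bar\phi(x)+\bar\phi(x')\ge5\theta\,d(x,x').
\end{equation}
The site keeps a \textit{gathering point} $p\in B(u,4\rho)$. It resets $p$ to a minimizer of $\bar\phi$ on activation and whenever $\bar\phi(p)>2\min\bar\phi$. By \eqref{e:pointer}, a reset of the second kind from $p$ to $p'$ satisfies
\[d(p,p')\le\frac{3}{5\theta}\big(\bar\phi(p)-\bar\phi(p')\big).\]
Use the sum of $\phi(p)$ over the active sites as a potential. An activation increases it by at most $4\rho$. By \eqref{e:gain} and \eqref{e:cross}, the gathering points travel $\lesssim\mv(Y)$ in expectation.

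\textit{The trajectory $Y'$.} Fix $\kappa\in[5,10]$. For each active site $u$, take the particles in $B(u,\kappa\rho)$ in the order of $[0,m)$, and place the first unit of them at the gathering point. If they have measure less than one, place all of them there. This defines $Y'_t$, which is online if $Y$ is, and integral if $Y$ is.

While a site stays active, its selected set changes in measure by at most $2\,\mathrm{cr}_t(u,\kappa\rho)$. The movement of $Y'$ is therefore at most the sum of four terms: the movement of $Y$, the movement of the gathering points, $O(\rho)$ for each activation and deactivation, and $O(\rho\cdot\mathrm{cr}_t(u,\kappa\rho))$ for each active site and round. Averaging over $\kappa$ with \eqref{e:cross}, we can fix $\kappa$ so that the last term has expected total $O(\mv(Y))$. Hence $\mv(Y')\lesssim\mv(Y)$.

\textit{The two alternatives.} If $r\ge D$, then (b) holds because $m\ge2$. Otherwise, let $i\ge-3$ be smallest with $\rho_i\ge r$. By \eqref{e:markov}, $\bar f^1_i(j)\le\theta^2$.

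Suppose first that some site $u$ of scale $i'\ge i$ has $d(j,u)\le4\rho_{i'}$, and choose it with $i'$ largest. This site is active. Otherwise a larger site would be within five times its own radius of $j$, and hence within four times by \eqref{e:gap}. We have $B(j,r)\subseteq B(u,5\rho_{i'})$, so the gathering point $p$ of $u$ receives mass at least $\min\{1,Y_t(B(j,r))\}$. By \eqref{e:pointer}, $d(j,p)\le3\bar\phi(j)/(5\theta)\le r$. Thus (a) holds.

Suppose now that there is no such site. Since $j$ was not inserted at scale $i$, we have $\bar f^2_{i+2}(j)<20\theta$. By \eqref{e:gap}, every site $u$ of scale $i'\ge i+2$ has $d(j,u)>98\rho_{i'}$, so $B(u,10\rho_{i'})$ misses $B(j,2\rho_{i+2})$. The particles in the latter ball are thus displaced by at most $20\rho_{i+1}$, and they stay in $B(j,3\rho_{i+2})$. This ball lies inside $B(j,10^7r)$, because either $\rho_i<100r$, or $i=-3$ and the ball is $\{j\}$. Thus (b) holds.

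\textit{The last assertion.} Obtain $G'_t$ from $G_t$ by treating each active ball $B=B(u,\kappa\rho)$ as follows. If $G_t(B)=1$, move that center to the gathering point. If $G_t(B)\ge2$, add a center at the gathering point. Then $Y'_t\le G'_t$. A ball of the second kind satisfies
\[\E_t[G_t(B)-Y_t(B)]\ge\E_t(2-Y_t(B))_+\ge10\theta,\]
so there are at most $q/(10\theta)$ of them. The mass of $G'_t$ is at most $m+q+q/(10\theta)\le m+q/\theta$. \qed

\subsection{Proof of Lemma~\ref{l:round}}

Apply Lemma~\ref{l:gather} with $\theta=1/80$ to obtain an online trajectory $y'$. If $y_t(B(j,r))\ge1$, then $d(j,y_t)\le r$. So within distance $O(r)$ of $j$, the configuration $y'_t$ has either a full point or mass at least $7/4$. We first create full points in the second case, without destroying any existing ones. We then cover all full points.

\textit{Disjoint heavy balls.} Define particles, scales and $f^2_i$ as above, now for $y'$. Choose increasing thresholds $\tau_i\in[\frac14,\frac12]$ with gaps $\Omega(1/L)$. For each scale we maintain a set $N_i$, initially empty. In each round, delete each $u\in N_i$ with $f^2_i(u)>\tau_{i+1}$. Then, as long as possible, insert a point $x$ with $f^2_i(x)\le\tau_i$ and $d(x,N_i)>20\rho_i$.

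Give each member the potential $\rho_i(f^2_i(u)-\tau_{i+1})$. An insertion gains $\Omega(\rho_i/L)$ and a deletion has nonnegative gain. By \eqref{e:gain} and \eqref{e:cross}, the expected total radius of all insertions is $\lesssim\mv(y')$.

Call $u\in N_i$ \textit{minimal} if no member of $N_{i-1}$ is within $10\rho_i$ of it, where $N_{-4}=\emptyset$. Minimal members have the following properties.
\begin{itemize}
\item \textit{Their balls $B(u,3\rho_i)$ are disjoint.} A member $u'$ of a scale $i'\le i-2$ has $f^2_{i-1}(u')\le\tau_{i'+1}\le\tau_{i-1}$, so it is within $20\rho_{i-1}$ of $N_{i-1}$. Hence a minimal $u\in N_i$ is more than $9\rho_i$ away from all members of smaller scales.
\item \textit{If $y'_t(B(j,r))\ge7/4$, one of these balls lies inside $B(j,O(r))$.} We may assume that $r\le D$. For the smallest $i\ge-3$ with $\rho_i\ge r$, some member of $N_i$ is within $20\rho_i$ of $j$. Descending through the scales gives a minimal member within a further $11\rho_i$. Its ball lies in $B(j,34\rho_i)$, which is $\{j\}$ if $i=-3$.
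\item \textit{The events in which a member becomes minimal have expected total radius $\lesssim\mv(y')$.} Such an event at scale $i$ is an insertion or is caused by a deletion from $N_{i-1}$. A deleted point was within $10\rho_i$ of at most one member of $N_i$.
\end{itemize}

\textit{Creating full points.} Fix $\kappa\in[2,3]$. For a minimal $u$ of radius $\rho$, the ball $B=B(u,\kappa\rho)$ has mass at least $3/2$. We maintain a point $a\in B$ and a set $S$ of particles in $B$ of measure one. The cost of this pair is $\psi=\int_Sd(z_t,a)$. In each round, we replace the particles of $S$ that have left $B$ by other particles in $B$. Then, if $\psi$ exceeds twice the cost of a cheapest pair, we switch to a cheapest pair.

Let $y''_t$ be obtained from $y'_t$ by placing each set $S$ at its point $a$. Each ball $B$ now contains a full point. If $B$ already contained one, then the cheapest cost is $0$, so $\psi=0$ and no mass in $B$ is displaced. Hence all full points of $y'_t$ remain full.

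A switch from cost $\psi$ to cost $\psi'$ moves $y''$ by at most $\psi+\psi'\le3(\psi-\psi')$. All other movement of $y''$, and all increases of the costs $\psi$, are bounded by the movement of the particles, plus $O(\rho\cdot\mathrm{cr}_t(u,\kappa\rho))$ for each minimal member and round, plus $O(\rho)$ whenever a member starts or stops being minimal. Choosing $\kappa$ by \eqref{e:cross} as before gives $\mv(y'')\lesssim\mv(y')$.

\textit{Covering the full points.} Let $P_t$ be the set of full points of $y''_t$. It remains to maintain $m$ centers that cover $P_t$. In round $t$, give the $m$-server algorithm of Theorem~\ref{t:server} a request sequence that makes $\lceil2mD\rceil$ passes over $P_t$.

The trajectory $y''$ is a flow of value $m$ in the time-expanded network, and it sends at least one unit through each point of $P_t$ at time $t$. By integrality of minimum-cost flows, the offline cost of the requests is at most $\sum_tW(y''_{t-1},y''_t)+mD$. The requests do not depend on the server algorithm's coins, so its expected cost is $\lesssim\mv(y'')$.

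If no server moves during some pass, the server configuration in that pass covers $P_t$, and we take it as $F_t$. Otherwise we take any configuration that covers $P_t$. In that case the servers have paid at least $2mD$ in this round, which pays for the detour. Thus $\mv(F)$ is at most twice the expected cost of the servers. \qed

\section{Omitted Proofs of Section~\ref{s:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{l:trees}}

For each $\ell<H$, draw a partition from Theorem~\ref{t:partition} with $\rho=2^\ell$. Let level $\ell$ be the common refinement of the partitions drawn for $\ell,\dots,H-1$. It splits $B(j,r)$ with probability $O(r\log n/2^\ell)$.

Hence each ball lies in a node of diameter $O(r\log n)$ with probability at least $9/10$. Also, a move of length $r$ contributes $O(Hr\log n)$ to $\var(X')$ in expectation. There are at most $n^2$ distinct balls. So $O(L)$ independent trees have the required property for all balls with probability at least $1/2$. Conditioning on this event at most doubles the expected sum of $\var(X')$ over the trees, so a suitable list exists. \qed

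\subsection{Proof of Lemma~\ref{l:quantile}}

Fix a node $v$ and a number $\pi\in(0,1/2)$, and maintain an integer $Q\in[0,k]$ as follows. In each round, increase $Q$ while $\PP_t[X'(v)\le Q]<\pi$, and decrease it while $\PP_t[X'(v)<Q]>\pi+\eta$. A step in one direction never triggers a step in the other, so this process stops.

Use the potential $(Q-X'(v))_+-(\pi+\eta/2)Q$. Each step gains at least $\eta/2$, and the potential is $1$-Lipschitz in $X'(v)$. By \eqref{e:gain}, the expected variation of $Q$ is at most $2/\eta$ times that of $X'(v)$, plus a constant.

Let $Q(v)$ be this integer for $\pi=\pi_{\ell(v)}$. Let $Q'(v)$ be this integer for $\pi=\eta$, and put $s(v)=\min\{2,Q'(v)\}$. We have $Q'(v)\le Q(v)$ because $2\eta<1/4$. If $\PP_t[X'(v)<i]<\eta$, then $Q'(v)\ge i$, because $\PP_t[X'(v)\le Q'(v)]\ge\eta$. \qed

\subsection{Proof of Lemma~\ref{l:labels}}

\textit{The pools are large enough.} The event $X'(c)\ge Q(c)$ has positive posterior probability, so $Q(c)\le G'(c)$ for every node. Hence $b(v)_+\le G'(v)-Q(v)$. Since $\PP_t[X'(v)\le Q(v)]\ge1/4$, this is at most $4\,\E_t[G'(v)-X'(v)]$. The sum over a level is at most $4q/\theta$. When the excesses change, we release and assign as few labels as possible.

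\textit{The paths.} At an internal node $v$, keep
\[a(v)=\big(b(v)-(X'(v)-Q(v))_+\big)_+\]
of its labels alive, again with as few changes as possible. If $X'(v)\le Q(v)$, these are all of its labels.

We route the labels from the root downward. A label is \textit{present} at $v$ if it was sent to $v$, or if it is alive and owned by $v$. The node has $e(c)$ numbered slots that send a label to the child $c$, for each $c$, and $b(v)_-$ numbered slots that end its path. A label that was also present at $v$ in the previous round keeps its slot if that slot still exists. The other present labels take free slots.

There are enough slots. By induction, at most $e(v)+a(v)$ labels are present, and
\[\sum_ce(c)\ge\big(b(v)+Q(v)-X'(v)\big)_+ .\]
If $X'(v)>Q(v)$, then $e(v)=0$ and the right side equals $a(v)$. Otherwise,
\[e(v)+a(v)=e(v)+b(v)+b(v)_-\le\sum_ce(c)+b(v)_- .\]
A node that owns labels has no ending slots, so its alive labels do reach a child. This proves the first two properties.

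\textit{Movement.} If the state of a label changes, then its owner changed, or it started or stopped being alive, or it lost its slot at a node where it is present in both rounds. Charge the change to the owner or to that node, and call it $v$. The old and new paths agree on all levels from $\ell(v)$ upward, so the change contributes less than $2^{\ell(v)}$ to $h$.

The number of labels charged to $v$ is at most a constant times the total change of $a(v)$, $b(v)$ and the values $e(c)$. These are Lipschitz functions of $Q$ and $X'$ at $v$ and its children. Hence $\E\sum_th(\xi_{t-1},\xi_t)\lesssim\var(Q)+\var(X')\lesssim\OPT$. \qed

\subsection{Proof of Lemma~\ref{l:track}}

For vectors, write $x\sim_\ell x'$ if this holds in every coordinate, and let $[x]_\ell$ be the class of $x$. Define the metric
\[U(x,x')=\sum_{\ell<H}2^\ell\,\mathbf 1[x\not\sim_\ell x'],\]
so that $h\le gU$. Let $W_U$ be its earthmover distance. Put $\epsilon=\eta/(8H)$ and $\gamma=\epsilon/(2^{H+3}g)$. Let $P$ be the Markov kernel that replaces each coordinate, independently with probability $\gamma$, by a uniform element of $\Sigma$. For a distribution $\nu$ on $\Sigma^g$, define
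\[\Phi(\nu,\xi)=\sum_{\ell<H}2^\ell\ln\frac1{(\nu P)([\xi]_\ell)} .\]
Let $\nu_0$ be uniform, and let $\nu_t$ minimize $\E_t\Phi(\nu,\xi_t)+\epsilon\,W_U(\nu,\nu_{t-1})$. The sampler moves from $\nu_{t-1}$ to $\nu_t$ along an optimal coupling.

\textit{Movement.} The probability $P(x,[\xi]_\ell)$ is a product of $g$ factors in $[\gamma/|\Sigma|,1]$, and the $i$-th factor depends on $\xi$ only through the class of $\xi_i$. Hence $\Phi$ is bounded and
\[|\Phi(\nu,\xi)-\Phi(\nu,\xi')|\le\ln(|\Sigma|/\gamma)\,h(\xi,\xi').\]
The gain in round $t$ is at least $\epsilon\,W_U(\nu_t,\nu_{t-1})$. The movement bound follows from \eqref{e:gain} and $h\le gU$.

\textit{Domination.} Write $\nu=\nu_t$, and let $\mu$ be the posterior of $\xi_t$. Define
\[r_\ell(x)=\frac{\mu([x]_\ell)}{(\nu P)([x]_\ell)},\qquad R=\sum_{\ell<H}2^\ell r_\ell,\qquad J(x)=\sum_{x'}P(x,x')R(x').\]
The derivative of $\E_t\Phi$ with respect to $\nu(x)$ is $-J(x)$. By optimality,
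\[J(x')\le J(x)+\epsilon\,U(x,x')\qquad\text{whenever }\nu(x)>0 .\]
Since $\sum_x\nu(x)J(x)=\sum_{\ell<H}2^\ell$, it follows that $J\le2^{H+1}$ everywhere. As $P(x,x)\ge1-g\gamma\ge\frac12$, we get $R\le2^{H+2}$ and then $|J-R|\le\epsilon/2$. Distinct vectors have $U\ge1$, so
\begin{equation}\label{e:opt}
R(x')\le R(x)+2\epsilon\,U(x,x')\qquad\text{whenever }\nu(x)>0 .
\end{equation}

Fix $x$ with $\nu(x)>0$ and a level $1\le\ell\le H$. The value of $r_\ell$ on a class is a weighted average of the values of $r_{\ell-1}$ on its subclasses. By repeatedly choosing a subclass with the largest value, we find $x'\sim_\ell x$ with $r_{\ell'}(x')\ge r_\ell(x)$ for all $\ell'<\ell$. Apply \eqref{e:opt} to this pair. The terms of levels at least $\ell$ cancel, and dividing by $\sum_{\ell'<\ell}2^{\ell'}$ gives
\[r_\ell(x)\le\max_{\ell'<\ell}r_{\ell'}(x)+2\epsilon .\]
By induction, $1=r_H(x)\le r_0(x)+2H\epsilon$. Therefore
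\[\mu(x)\ge(1-\eta/4)(1-g\gamma)\,\nu(x)\ge\nu(x)/(1+\eta),\]
as required. \qed

\subsection{Proof of Lemma~\ref{l:good}}

Given $\F_T$, the samplers are independent, and the law of each is at most $1+\eta$ times the posterior. We bound the means of the counts in (G1)--(G3).

An owned label of pool $\ell$ is not alive with posterior probability at most $1-\pi_\ell$. It is thus alive in each of its samples with probability at least $\pi_\ell-\eta$.

Let $v$ be a node of level $\ell$. Paths contain $v$ only if $X'(v)<Q(v)$, which has posterior probability at most $\pi_\ell+\eta$. If $v$ is internal, at most $b(v)_-$ of them end there. The count in (G2) therefore has mean at most
\[(1+\eta)(\pi_\ell+\eta)\,b(v)_-K\le(\pi_\ell+2\eta)\,b(v)_-K,\]
and each sampler contributes at most $b(v)_-$ to it.

For (G3), put $u=Q(v)-s(v)$. By Lemma~\ref{l:quantile},
\[\E_t\,e(v)=\sum_{i=1}^{Q(v)}\PP_t[X'(v)<i]\le4\eta+(\pi_\ell+\eta)u .\]
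So this count has mean at most $\big((\pi_\ell+2\eta)u+5\eta\big)K$, and each sampler contributes at most $Q(v)\le u+2$.

After scaling, each count that is not identically zero is a sum of independent variables in $[0,1]$ with mean at most $K$. Its condition fails only if the sum deviates from its mean by more than $\eta K$. Fixing one sampler arbitrarily shifts the mean by at most $1\le\eta K/2$. By the Chernoff bound, each condition fails with probability $\exp(-\Omega(\eta^2K))$. There are $2^{O(L)}$ conditions, so $K=\Theta(L/\eta^2)$ suffices. \qed

\end{document}
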